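\documentclass[11pt,a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amsfonts}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\ind}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\qed}{\hfill\rule{2mm}{2mm}\vspace{0.15in}}

\begin{document}

\title{\bf Sharp Error Bounds for Majority Votes on Inhomogeneous Data With Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In this paper, we consider independent data whose label probabilities vary with time and converge only on average, and ask how a local majority vote behaves on the set where the limit equals one half. Let \(\tau\) be the probability of this set and \(L^*\) the Bayes error of the limit. First, for the \(k\)-nearest neighbour rule and for every kernel rule that is not band-limited, we show that the possible limits of the average error form exactly the interval \([L^*-\tau/2,L^*+\tau/2]\), whenever the features have a density. In particular, the error can tend to one on data for which a constant guess has error one half. For nearest neighbours, we also find the speed of averaging at which this effect disappears. We then prove that histograms are the only votes with fixed nonnegative weights that escape it, and that the moving window rule is repaired by displacing its centre at random. We close with a consequence for cognitive radio networks.
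\end{abstract}

\section{Introduction}\label{intro}

Many nonparametric classifiers take a vote among the data points close to the query. For independent and identically distributed (i.i.d.) data, the nearest neighbour, kernel and histogram votes all attain the Bayes error \cite{stone,dev}. Points where the two labels are equally likely need no attention, since every decision made there has the same error.

Ganesan \cite{gan} studied a model where the features are i.i.d.\ but the \(i\)th label has its own conditional probability \(h_i\). Assuming that the averages of the \(h_i\) converge uniformly to a function \(h\), he showed that a moving window rule that tosses a coin on close votes comes arbitrarily near the Bayes error \(L^*\) of \(h\) \cite[Lemma 3.1]{gan}. His argument for the plain majority vote, in the proof of Theorem 3.1 there, uses the same convergence and also requires the \emph{tie set} \(\{h=1/2\}\) to be null. We ask what the plain vote does when the tie set is not null.

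There is a reason to expect that ties are harmless. Following the majority does fail on an alternating sequence \cite{cbl}, but following the majority of a random subsample does not, as shown by Li and Tewari \cite{li} (see also \cite{erven}), and a local vote only ever sees a random subsample. We find that this expectation is correct for histograms and fails as badly as possible for kernels and nearest neighbours. When neighbourhoods overlap, noiseless label functions that are fixed in advance can make the vote wrong nearly all the time on the tie set.

Existing work on the online error of nearest neighbours keeps the label distribution fixed and lets the features be dependent; see \cite{blan} for counterexamples and \cite{das,bsd} for consistency theorems. For arbitrary label sequences, Hanneke \cite{han} and Blanchard and Jaillet \cite{bj} build rules, by aggregating experts, that do as well as every fixed classifier. So the existence of \emph{some} rule with limiting error at most \(L^*\) is known, and our question is which of the classical votes have this property. We test a vote along closed curves. This idea comes from the study of integrability in repeated games \cite{hart,sand}.

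The rest of the paper has three parts. In Section~\ref{sec_neg}, we determine the exact range of the error for kernel and nearest neighbour votes. In Section~\ref{sec_pos}, we characterize the weights that are unaffected by ties and give two universal rules. Section~\ref{sec_conc} contains an application and some open problems.

\section{Kernel and Nearest Neighbour Votes}\label{sec_neg}

Let \((X_i,Y_i)\in\mathbb{R}^d\times\{0,1\}\), \(i\geq1\), be independent, where each \(X_i\) has law \(\mu\) and \(\mathbb{P}(Y_i=1\mid X_i)=h_i(X_i)\) for a deterministic function \(h_i\). All functions and sets in this paper are Borel. We work under the ergodic type condition of \cite[Lemma 3.1]{gan},
\begin{equation}\label{cond}
\Delta_n:=\sup_x\left|\frac1n\sum_{i=1}^nh_i(x)-h(x)\right|\longrightarrow0.
\end{equation}
If \(g_n\) is the classifier built from the first \(n\) data points, we write
\[\varepsilon_n:=\mathbb{P}\left(g_n(X_{n+1})\neq Y_{n+1}\right)\quad\text{and}\quad T_n:=\frac1n\sum_{i=1}^n\varepsilon_i.\]
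The Bayes error, the tie set and its probability are
\[L^*:=\int\min(h,1-h)\,d\mu,\qquad H:=\{h=1/2\},\qquad\tau:=\mu(H).\]

It is convenient to use signs. Put \(\xi_i:=2Y_i-1\), \(s_i:=2h_i-1\), \(s:=2h-1\), \(S_n:=\sum_{i\leq n}s_i\) and \(p_n(x):=\mathbb{E}(2g_n(x)-1)\). By independence,
\begin{equation}\label{err}
1-2\varepsilon_n=\int s_{n+1}\,p_n\,d\mu,\qquad\text{while}\qquad1-2L^*=\int|s|\,d\mu.
\end{equation}

The \emph{nearest neighbour rule} sets \(g_n(x)=1\) exactly when the sum of the \(\xi_i\) over the \(k_n\) points among \(X_1,\ldots,X_n\) closest to \(x\) is positive. We assume that \(k_n\leq n\) is nondecreasing and that
\[k_n\rightarrow\infty,\qquad k_n/n\rightarrow0,\qquad\sup_nk_{2n}/k_n<\infty.\]

A \emph{kernel} is a bounded integrable function \(K:\mathbb{R}^d\rightarrow\mathbb{R}\) with \(\int K=1\) that is not band-limited. The last condition means that \(\hat K(\omega):=\int K(y)e^{-i\omega\cdot y}dy\) does not vanish identically outside any bounded set. It holds for the Gaussian and Laplace kernels and, by analyticity of \(\hat K\), whenever \(K\) has compact support. With \(K_r(y):=r^{-d}K(y/r)\), the \emph{kernel rule} sets \(g_n(x)=1\) exactly when \(\sum_{i\leq n}\xi_iK_{r_n}(x-X_i)>0\). We assume that \(r_n\) is nonincreasing and that
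\[r_n\rightarrow0,\qquad nr_n^d\rightarrow\infty,\qquad\sup_nr_n/r_{2n}<\infty,\]
and for this rule we define \(k_n:=nr_n^d\). The plain moving window vote of \cite{gan} is the case where \(K\) is the uniform density on the unit ball.

The following is our main result.
\begin{theorem}\label{thm_main}
Suppose \(\mu\) has a density \(f\). Let \(h:\mathbb{R}^d\rightarrow[0,1]\) be arbitrary and let \(\{g_n\}\) be the nearest neighbour rule or a kernel rule.\\
\((a)\) If \(\{h_i\}\) satisfies (\ref{cond}), then
\[L^*-\frac\tau2\leq\liminf_nT_n\leq\limsup_nT_n\leq L^*+\frac\tau2.\]
\((b)\) For every \(\lambda\in[-1,1]\) there are \(\{0,1\}\)-valued functions \(h_i\) satisfying (\ref{cond}) for which
\[T_n\longrightarrow L^*+\frac{\lambda\tau}{2}.\]
\end{theorem}
Thus for each individual pair \((f,h)\), the condition \(\tau=0\) of \cite{gan} is necessary and sufficient for (\ref{cond}) to guarantee the Bayes bound. For \(h\equiv1/2\) and \(\lambda=1\) we get \(T_n\rightarrow1\). It matters here that the absolute value in (\ref{cond}) is outside the sum. Under the stronger condition \(\sup_x\frac1n\sum_{i\leq n}|h_i(x)-h(x)|\rightarrow0\), also used in \cite{gan}, ties are harmless by (\ref{err}).

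Our second result says how fast the averages must converge for the effect to vanish.
\begin{theorem}\label{thm_rate}
Suppose \(\mu\) has a density and consider the nearest neighbour rule with \(k_n=\lceil n^\alpha\rceil\), where \(0<\alpha<1\).\\
\((a)\) If \(\Delta_n\sqrt{k_n}\rightarrow0\), then \(T_n\rightarrow L^*\), whatever the value of \(\tau\).\\
\((b)\) If \(\delta_n\downarrow0\) and \(\delta_n\sqrt{k_n}\rightarrow\infty\), then for \(h\equiv1/2\) there are \(\{0,1\}\)-valued functions \(h_i\) such that \(\Delta_n\leq\delta_n\) for all large \(n\) and \(T_n\rightarrow1\).
\end{theorem}

Our examples rest on a deterministic lemma about convolution. Let \(\Lambda\) be a lattice and let \(\mathbb{T}:=\mathbb{R}^d/\Lambda\) carry the uniform probability measure \(dz\). We identify functions on \(\mathbb{T}\) with periodic functions on \(\mathbb{R}^d\) and write \(W\phi:=K*\phi\). A \emph{loop} of duration \(\ell\) is a path
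\[\Gamma_t=\int_0^tv_u\,du,\quad0\leq t\leq\ell,\qquad\text{with }\Gamma_\ell\equiv0,\]
whose velocity \(v_t:\mathbb{T}\rightarrow[-1,1]\) is piecewise constant in \(t\), with finitely many pieces. Later \(\Gamma_t\) will stand for \(S_n\), its velocity for \(s_{n+1}\) and the sign of \(W\Gamma_t\) for the vote. With \(\sgn(0):=0\), define
\[G(\Gamma):=-\frac1\ell\int_0^\ell\!\int_{\mathbb{T}}v_t\,\sgn(W\Gamma_t)\,dz\,dt,\qquad Z(\Gamma):=\frac1\ell\int_0^\ell\!\int_{\mathbb{T}}\ind(W\Gamma_t=0)\,dz\,dt.\]
We call \(G-Z\) the \emph{score} of the loop. It is the mean of \(\psi(v_t,W\Gamma_t)\), where \(\psi(v,u):=-v\sgn(u)\) for \(u\neq0\) and \(\psi(v,0):=-1\). The rescaled loop \(t\mapsto\Gamma_{\ell t}/\ell\) has duration one and the same \(G\) and \(Z\).

\begin{lemma}\label{lem_loop}
For every kernel \(K\), there is a lattice \(\Lambda\) for which the supremum of the scores of loops is \(1\).
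\end{lemma}
For symmetric \(K\), every loop satisfies \(\iint v_t\,W\Gamma_t\,dz\,dt=0\). The lemma says that \(v_t\) and \(W\Gamma_t\) can nevertheless have opposite signs nearly everywhere. The idea is to deposit a very fine pattern, which \(W\) barely sees, while a given loop is running. When that loop closes, the fine pattern decides the vote, and the vote is wrong while we remove it. Depositing at speed \(\delta\) adds only \(O(\delta^2)\) to the mean square speed but yields wrong votes for a time of order \(\delta\), and so the operation can be iterated.

\medskip
\emph{Proof of Lemma~\ref{lem_loop}}: We first construct the fine patterns, then attach one to a given loop and finally iterate.

\emph{\underline{Step 1}}: The set \(U:=\{\hat K\neq0\}\) is open and unbounded. For \(M\geq1\), consider the invertible matrices \(P\) such that \(Pm\in U\) for some \(m\in\mathbb{Z}^d\) with \(|m|>M\). They form an open set, which is also dense. Indeed, given an invertible \(P\) and a distant \(\omega\in U\), choose \(m\) with \(|\omega-Pm|\) at most a constant depending only on \(P\). The matrix \(P+(\omega-Pm)m^{T}/|m|^2\) is then close to \(P\) and maps \(m\) to \(\omega\). By Baire's theorem, a single \(P\) works for all \(M\). We take \(\Lambda:=2\pi(P^{T})^{-1}\mathbb{Z}^d\) and obtain \(\omega_l\in U\setminus\{0\}\) such that \(|\omega_l|\rightarrow\infty\) and each \(e^{i\omega_l\cdot z}\) is \(\Lambda\)-periodic.

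Let \(\sigma_l(z):=\sgn\cos(\omega_l\cdot z)\). Translation by \(y_l:=\pi\omega_l/|\omega_l|^2\) reverses the sign of \(\sigma_l\), and \(y_l\rightarrow0\). So for every \(\phi\in L^1(\mathbb{R}^d)\),
\begin{equation}\label{weak}
2\left|\int\phi\,\sigma_l\right|\leq\|\phi-\phi(\cdot+y_l)\|_1\longrightarrow0.
\end{equation}
The bound is unchanged if \(\phi\) is translated, and hence \(\eta_l:=\sup_z|W\sigma_l(z)|\rightarrow0\). Put \(u_l:=\sqrt{\eta_l}+1/l\) and \(b_l(z):=u_l\operatorname{Re}\big(e^{i\omega_l\cdot z}/\hat K(\omega_l)\big)\). Then
\begin{equation}\label{base}
Wb_l(z)=u_l\cos(\omega_l\cdot z),\qquad u_l\rightarrow0,\qquad\eta_l/u_l\rightarrow0.
\end{equation}

\emph{\underline{Step 2}}: Fix \(0<\zeta<1/4\) and put \(c:=1-2\zeta\) and \(\delta:=\zeta^2\). Call a loop \emph{slack} if
\[R(z):=\frac1\ell\int_0^\ell\big(1-v_t(z)^2\big)\,dt\geq\zeta\quad\text{for every }z.\]
Let \(\Gamma\) be a slack loop with score \(\gamma\), rescaled to have duration one, and set \(a_t:=\delta(1-v_t^2)/R\). At every \(z\) we have
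\begin{equation}\label{drift}
0\leq a_t\leq\zeta(1-v_t^2)\leq1-|v_t|,\qquad\int_0^1a_t\,dt=\delta,\qquad\int_0^1a_t^2\,dt\leq\zeta\delta.
\end{equation}
For each choice of sign, define a circuit \({\cal C}^{\pm}\) that starts at \(\pm b_l\) and has two phases. In the first phase it moves with velocity \(v_t\pm\sigma_la_t\) for unit time and arrives at \(\pm(b_l+\delta\sigma_l)\). In the second it returns to \(\pm b_l\) with velocity \(\mp c\sigma_l\), which takes time \(\delta/c\). By (\ref{drift}), all velocities lie in \([-1,1]\).

We estimate the integral of \(\psi\) along \({\cal C}^{\pm}\) as \(l\rightarrow\infty\). In the first phase, the position is \(\Gamma_t\pm b_l\pm\sigma_l\int_0^ta_u\,du\). By (\ref{weak}) and (\ref{base}), its image under \(W\) converges to \(W\Gamma_t(z)\) at every \((t,z)\). Where \(W\Gamma_t(z)\neq0\), the integrand therefore eventually equals
\[\psi(v_t,W\Gamma_t)\mp\sigma_la_t\sgn(W\Gamma_t),\]
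and the integral of the second term tends to zero by (\ref{weak}). Where \(W\Gamma_t(z)=0\), the integrand is at least \(-1=\psi(v_t,W\Gamma_t)\). By bounded convergence, the first phase contributes at least \(\gamma-o(1)\).

In the second phase, the image of the position has sign \(\pm\sigma_l\) wherever \(|\cos(\omega_l\cdot z)|>\eta_l/u_l\). This set has measure \(1-o(1)\) and \(\psi=c\) on it. So the second phase contributes \(\delta-o(1)\), and the mean of \(\psi\) over either circuit is at least
\begin{equation}\label{gain}
\frac{\gamma+\delta}{1+\delta/c}-o(1).
\end{equation}

Next we integrate \(1-(\text{velocity})^2\) in time at a fixed \(z\) and average over the two circuits. The cross terms \(\pm2v_t\sigma_la_t\) cancel. By (\ref{drift}) and \(1-c^2\geq2\zeta\), the result is at least
\begin{equation}\label{room}
R(z)-\zeta\delta+2\zeta\delta/c\geq\zeta(1+\delta/c).
\end{equation}

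\emph{\underline{Step 3}}: Form a new loop as follows. Go from \(0\) to \(b_l\), run \({\cal C}^+\) a total of \(M\) times, go to \(-b_l\), run \({\cal C}^-\) a total of \(M\) times and return to \(0\). Traverse the three connecting segments with velocities bounded by \(c\). By (\ref{room}), the new loop is slack. Letting \(M\rightarrow\infty\) and then \(l\rightarrow\infty\), we see from (\ref{gain}) that the supremum \(\gamma^*\) of the scores of slack loops is at least \((\gamma+\delta)/(1+\delta/c)\).

The loop that rests at zero is slack, so \(\gamma^*\in[-1,1]\). Letting \(\gamma\) approach \(\gamma^*\) gives \(\gamma^*(1+\delta/c)\geq\gamma^*+\delta\), that is, \(\gamma^*\geq c=1-2\zeta\). Since \(\zeta\) is arbitrary, the lemma follows.\qed

\emph{Proof of Theorem~\ref{thm_main}}: In the first step we linearize the vote and prove \((a)\). In the second we show that the vote acts locally like \(W\). The third step computes the error over a block of time in which the labels follow a loop, and the fourth joins the blocks. We call a sequence of functions \emph{negligible} if it converges to zero in \(\mu\)-measure, and we only consider points \(x\) with \(f(x)>0\).

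\emph{\underline{Step 1}}: For the kernel rule, let
\[V_n(x):=\frac{1}{nf(x)}\sum_{i=1}^n\xi_iK_{r_n}(x-X_i),\qquad A_n\phi:=\frac{K_{r_n}*(f\phi)}{f}.\]
For the nearest neighbour rule, let \(V_n(x)\) be the mean of the \(\xi_i\) over the \(k_n\) neighbours of \(x\). Let \(B_n(x)\) be the smallest closed ball centred at \(x\) with \(\mu\)-measure \(k_n/n\), and let \(A_n\phi(x)\) be the \(\mu\)-average of \(\phi\) over \(B_n(x)\). In both cases \(g_n=\ind(V_n>0)\), and we claim that
\begin{equation}\label{lin}
\mathbb{E}\left|V_n(x)-\frac{A_nS_n(x)}{n}\right|\leq\frac{C_n(x)}{\sqrt{k_n}},\qquad|A_n\phi(x)|\leq C_n(x)\sup|\phi|,
\end{equation}
where the functions \(C_n\) do not depend on \(\{h_i\}\) and converge in \(\mu\)-measure to a finite limit.

For the kernel rule, \(V_n\) has mean \(A_nS_n/n\) and variance at most \(\sup|K|\cdot(|K_{r_n}|*f)/(k_nf^2)\). Since \(|K_{r_n}|*f\rightarrow\|K\|_1f\) in \(L^1\), we get (\ref{lin}). For the nearest neighbour rule, let \(N\) be the number of data points in \(B_n(x)\) and \(N'\) the sum of their signs \(\xi_i\). These variables have means \(k_n\) and \(k_nA_nS_n(x)/n\), and both have variance at most \(k_n\). The set of neighbours and the set of data points in \(B_n(x)\) are nested, so \(|k_nV_n(x)-N'|\leq|N-k_n|\). This gives (\ref{lin}) with \(C_n=2\).

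The sequence \(A_ns-s\) is negligible, because \(K_{r_n}*(fs)\rightarrow fs\) in \(L^1\) in the first case and by Lebesgue's differentiation theorem in the second. Under (\ref{cond}), it follows from (\ref{lin}) that \(\mathbb{E}|V_n-s|\) is negligible. Hence \(p_n\rightarrow\sgn(s)\) in \(\mu\)-measure on \(H^c\), and using (\ref{cond}) once more, \(\frac1n\sum_{i\leq n}\int_{H^c}s_{i+1}p_i\,d\mu\rightarrow\int|s|\,d\mu\). By (\ref{err}),
\begin{equation}\label{reduce}
T_n=L^*-\frac1{2n}\sum_{i=1}^n\int_Hs_{i+1}\,p_i\,d\mu+o(1).
\end{equation}
This proves \((a)\).

\emph{\underline{Step 2}}: For the nearest neighbour rule, let \(K\) be the uniform density on the unit ball, whose volume we denote by \(\pi_d\). For either rule, take \(\mathbb{T}\) from Lemma~\ref{lem_loop}. We construct maps \(\theta_n:\mathbb{R}^d\rightarrow\mathbb{T}\) with two properties. The first is that
\begin{equation}\label{equi}
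\sup_{|\phi|\leq1}\left|\int_H\phi\circ\theta_n\,d\mu-\tau\int_{\mathbb{T}}\phi\,dz\right|\longrightarrow0.
\end{equation}
The second is that for all \(|\phi|\leq1\),
\begin{equation}\label{local}
\left|A_{n'}(\ind_H\cdot\phi\circ\theta_n)-(W\phi)\circ\theta_n\right|\leq e_{n,n'}\quad\text{on }H,
\end{equation}
where \(e_{n,n'}\) does not depend on \(\phi\) and is negligible on \(H\) whenever \(n\rightarrow\infty\), \(n'/n\rightarrow1\) and \(k_{n'}/k_n\rightarrow1\).

Divide \(\mathbb{R}^d\) into dyadic cubes of side \(\kappa_n\), where \(\kappa_n\rightarrow0\) and \((k_n/n)^{1/d}/\kappa_n\rightarrow0\). Let \(f_n\) and \(F_n\) be the averages of \(f\) and \(F:=f\ind_H\) over these cubes, so that \(f_n\rightarrow f\) and \(F_n\rightarrow F\) a.e.\ and in \(L^1\). Put \(\rho_n(x):=r_n\) for the kernel rule. For the nearest neighbour rule put \(\rho_n(x):=(k_n/(n\pi_df_n(x)))^{1/d}\), or \(\rho_n(x):=1\) if \(f_n(x)=0\). Define
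\[\theta_n(x):=x/\rho_n(x)\bmod\Lambda.\]
The function \(\rho_n\) is constant on each cube, and \(\chi_n:=\int\min(1,\rho_n/\kappa_n)\,d\mu\rightarrow0\) by bounded convergence. Apart from a fraction \(O(\min(1,\rho_n/\kappa_n))\) of its volume, each cube is a union of complete period cells of \(\theta_n\). So the left side of (\ref{equi}) is at most \(\|F-F_n\|_1+O(\chi_n)\), which tends to zero.

For the kernel rule, (\ref{local}) holds with
\[e_{n,n'}(x):=\frac1{f(x)}\int|K_{r_{n'}}(y)|\,|F(x-y)-F(x)|\,dy+\|K_{r_{n'}}-K_{r_n}\|_1.\]
Since \(r_{n'}/r_n\rightarrow1\), the \(\mu\)-integral of this function tends to zero by the continuity of translations and dilations in \(L^1\).

For the nearest neighbour rule, let \(x\in H\) be a Lebesgue point of \(f\) and \(F\) at which \(f_n(x)\rightarrow f(x)\). The radius of \(B_{n'}(x)\) is \((1+o(1))\rho_n(x)\). Hence \((n'/k_{n'})F\ind_{B_{n'}(x)}\) is at \(L^1\) distance \(o(1)\) from the uniform density on the ball of radius \(\rho_n(x)\) about \(x\). If this ball lies in the cube containing \(x\), then the average of \(\phi\circ\theta_n\) over it is exactly \(W\phi(\theta_n(x))\). The set of \(x\) whose ball leaves the cube has \(\mu\)-measure at most \(\|f-f_n\|_1+O(\chi_n)\). This proves (\ref{local}).

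\emph{\underline{Step 3}}: Choose \(1\geq\beta_n\downarrow0\) so slowly that
\begin{equation}\label{beta}
\beta_n\sqrt{k_n}\rightarrow\infty\quad\text{and}\quad(A_ns-s)/\beta_n\text{ is negligible}.
\end{equation}
Put \(n_1:=1\), \(m_j:=\lceil\beta_{n_j}n_j\rceil\) and \(n_{j+1}:=n_j+m_j\), and call \(I_j:=\{n_j,\ldots,n_{j+1}-1\}\) the \(j\)th block. We have \(m_j\rightarrow\infty\), \(m_j/n_j\rightarrow0\), and \(n/m_j\leq2/\beta_n\) for \(n\in I_j\).

Let \(d_j\) equal \(\log(k_{n_{j+1}}/k_{n_j})\) for the nearest neighbour rule and \(\log(r_{n_j}/r_{n_{j+1}})\) for the kernel rule. Call the block \emph{good} if \(d_j\leq\sqrt{m_j/n_j}\). By monotonicity, \(k_n/k_{n_j}\rightarrow1\) for \(n\in I_j\) along good blocks. The sum of \(d_j\) over all blocks with \(N\leq n_j<2N\) is bounded in \(N\), and those among them that are not good satisfy \(m_j\leq2Nd_j\sqrt{m_j/n_j}\). Their total length is thus \(o(N)\), and so the good blocks cover a set of integers of density one.

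Fix a loop \(\Gamma\) of duration one with \(J\) pieces, and note that \(|\Gamma_t|\leq1\). Writing \(t(n):=(n-n_j)/m_j\), we say that \(\{h_i\}\) \emph{follows} \(\Gamma\) in block \(j\) if
\begin{equation}\label{follow}
\sup_x\left|S_n-ns-m_j\ind_H\cdot\Gamma_{t(n)}\circ\theta_{n_j}\right|\leq1\quad\text{for }n_j\leq n\leq n_{j+1}.
\end{equation}
We claim that as \(j\rightarrow\infty\) along good blocks, uniformly over all \(\{h_i\}\) satisfying (\ref{follow}),
\begin{equation}\label{block}
\left|\frac1{m_j}\sum_{n\in I_j}\int_Hs_{n+1}\,p_n\,d\mu+\tau G(\Gamma)\right|\leq2Z(\Gamma)+o(1).
\end{equation}

For \(n\in I_j\), the estimates (\ref{lin}), (\ref{local}) and (\ref{follow}) give, on \(H\),
\[\mathbb{E}\left|\frac n{m_j}V_n-(W\Gamma_{t(n)})\circ\theta_{n_j}\right|\leq\frac{2C_n}{\beta_n\sqrt{k_n}}+\frac{2|A_ns|}{\beta_n}+\frac{C_n}{m_j}+e_{n_j,n}.\]
The right side does not depend on \(\{h_i\}\). Since \(s=0\) on \(H\), it is negligible there by (\ref{beta}). Let \(q_t:=\sgn(W\Gamma_t)\). For fixed \(\eta>0\), Markov's inequality and (\ref{equi}) now yield
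\begin{equation}\label{signs}
\int_H\left|p_n-q_{t(n)}\circ\theta_{n_j}\right|d\mu\leq2\int_{\mathbb{T}}\ind\left(|W\Gamma_{t(n)}|\leq\eta\right)dz+o(1),
\end{equation}
uniformly over \(n\in I_j\). For each \(z\), the function \(t\mapsto W\Gamma_t(z)\) is continuous and is affine on each piece. So \(\{t:|W\Gamma_t(z)|\leq\eta\}\) is a union of at most \(J\) intervals. The average over \(I_j\) of the right side of (\ref{signs}) therefore converges to \(2\iint\ind(|W\Gamma_t|\leq\eta)\,dz\,dt\), which decreases to \(2Z(\Gamma)\) as \(\eta\downarrow0\).

For the same reason, \(t\mapsto q_t(z)\) has total variation at most \(2J\). For \(x\in H\) and \(z=\theta_{n_j}(x)\), summation by parts and (\ref{follow}) then give
\[\frac1{m_j}\sum_{n\in I_j}\big(S_{n+1}(x)-S_n(x)\big)\,q_{t(n)}(z)=\int_0^1v_t(z)q_t(z)\,dt+O(J/m_j).\]
By (\ref{equi}), the integral of the right side over \(H\) tends to \(-\tau G(\Gamma)\). This proves (\ref{block}).

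\emph{\underline{Step 4}}: Lemma~\ref{lem_loop} provides loops with \(G\rightarrow1\) and \(Z\rightarrow0\). Multiplying a loop by \(a\in(0,1]\) multiplies \(G\) by \(a\), and reversing time changes the sign of \(G\). Neither operation changes \(Z\). So there are loops \(\Gamma^{(l)}\) of duration one with \(G(\Gamma^{(l)})\rightarrow\lambda\) and \(Z(\Gamma^{(l)})\rightarrow0\). Let \(l(j)\rightarrow\infty\) so slowly that the \(o(1)\) term in (\ref{block}), for the loop \(\Gamma^{(l(j))}\) in block \(j\), still tends to zero.

Define \(\tilde S_0:=0\) and
\[\tilde S_n:=ns+m_j\ind_H\cdot\Gamma^{(l(j))}_{t(n)}\circ\theta_{n_j}\quad\text{for }n_j\leq n\leq n_{j+1}.\]
This is consistent at the endpoints because loops start and end at zero. The increments of \(\tilde S_n\) lie in \([-1,1]\), since \(s=0\) on \(H\). We now choose the labels recursively, with \(S_0:=0\), by setting \(s_{n+1}(x):=1\) if \(\tilde S_{n+1}(x)\geq S_n(x)\) and \(s_{n+1}(x):=-1\) otherwise. By induction, \(|S_n-\tilde S_n|\leq1\) everywhere. So the functions \(h_i=(1+s_i)/2\) are \(\{0,1\}\)-valued and follow \(\Gamma^{(l(j))}\) in block \(j\). For large \(j\) and \(n\in I_j\),
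\begin{equation}\label{speed}
\Delta_n\leq\frac{m_j+1}{2n_j}\leq\beta_{n_j},
\end{equation}
and so (\ref{cond}) holds. The good blocks have density one and \(m_j/n_j\rightarrow0\). Hence (\ref{block}) and (\ref{reduce}) give \(T_n\rightarrow L^*+\lambda\tau/2\).\qed

\emph{Proof of Theorem~\ref{thm_rate}}: For \((b)\), we have \(s\equiv0\), and so \(\beta_n:=\min(1,\delta_{2n})\) satisfies (\ref{beta}). The construction above with \(\lambda=1\) gives \(T_n\rightarrow1\), and (\ref{speed}) gives \(\Delta_n\leq\delta_{2n_j}\leq\delta_n\).

For \((a)\), we show that the vote changes too slowly to be correlated with the labels. Choose positive \(\eta_n\rightarrow0\) with \(\eta_n^2\geq\sup_{i\geq n}\Delta_i\sqrt{k_i}\). Form blocks \(I_j\) as before, now with lengths \(m_j:=\lceil\eta_{n_j}n_j/\sqrt{k_{n_j}}\rceil\). On \(H\) we have \(|S_n|\leq2n\Delta_n\), and so
\begin{equation}\label{flat}
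|S_{n_{j+1}}-S_{n_j}|\leq4n_{j+1}\eta_{n_j}^2/\sqrt{k_{n_j}}=o(m_j).
\end{equation}
Fix \(x\in H\) and write \(U_n:=k_nV_n(x)\) for the sum of the votes at \(x\). Let \(n=n_j\) and \(n'\in I_j\), and put \(k:=k_n\) and \(k':=k_{n'}\).

Let \(D\) be the number of neighbours of \(x\) at time \(n'\) with index greater than \(n\). By exchangeability, \(\mathbb{E}D=k'(n'-n)/n'\). The other \(k'-D\) neighbours are the points closest to \(x\) among the first \(n\). Therefore
\begin{equation}\label{stable}
\mathbb{E}|U_{n'}-U_n|\leq2\mathbb{E}D+k'-k=O(1+km_j/n)=o(\sqrt k).
\end{equation}

Next, condition on the distance \(R\) from \(x\) to its \((k+1)\)th neighbour at time \(n\). The index set \({\cal N}\) of the \(k\) nearest neighbours is a uniformly random \(k\)-subset of \(\{1,\ldots,n\}\). Given \({\cal N}\), these neighbours are i.i.d.\ with law \(\mu\) conditioned on the ball of radius \(R\) about \(x\). So \(U_n\) has the conditional law of \(\sum_{i\in{\cal N}}\xi_i'\), where \(\xi'_1,\ldots,\xi'_n\) are independent signs, independent of \({\cal N}\), and \(\mathbb{E}\xi_i'\) is the \(\mu\)-average of \(s_i\) over that ball.

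For \(\mu\)-a.e.\ \(x\in H\), we have \(R\rightarrow0\) in probability, and the \(\mu\)-average of \(s\) over the ball tends to zero. By (\ref{cond}) and Chebyshev's inequality, the fraction of positive \(\xi_i'\) then lies in \([1/3,2/3]\) with probability tending to one. Given such signs, the number of positive ones in \({\cal N}\) is hypergeometric, and by Stirling's formula its point probabilities are \(O(k^{-1/2})\). Thus for each \(\eta>0\),
\[\mathbb{P}\big(|U_n|\leq\eta\sqrt k\big)\leq C\eta+o(1),\]
where \(C\) is an absolute constant. Together with (\ref{stable}), this shows that \(\max_{n'\in I_j}|p_{n'}(x)-p_{n_j}(x)|\rightarrow0\). By (\ref{flat}),
\[\frac1{m_j}\sum_{i\in I_j}s_{i+1}p_i=p_{n_j}\,\frac{S_{n_{j+1}}-S_{n_j}}{m_j}+o(1)\longrightarrow0\]
\(\mu\)-a.e.\ on \(H\). Bounded convergence and (\ref{reduce}) complete the proof.\qed

\section{Votes That Withstand Ties}\label{sec_pos}

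In this section, \(\mu\) is an arbitrary probability measure on \(\mathbb{R}^d\). Since changing the shape of the kernel does not help, we consider general weights. Let \(w(x,y)\geq0\) be a fixed function with \(\int w(x,y)\mu(dy)=1\) and \(\int w(x,y)^2\mu(dy)<\infty\) for every \(x\), and let
\begin{equation}\label{wvote}
g_n(x):=\ind\left(\sum_{i=1}^n\xi_i\,w(x,X_i)>0\right).
\end{equation}
The first condition on \(w\) is only a normalization. We say that \(w\) is a \emph{histogram} if there is a finite or countable partition of \(\mathbb{R}^d\) into cells of positive \(\mu\)-measure such that
\[w(x,y)=\frac{\ind(y\in Q(x))}{\mu(Q(x))}\quad\text{for }\mu\otimes\mu\text{-a.e. }(x,y),\]
where \(Q(x)\) is the cell containing \(x\).

\begin{theorem}\label{thm_rigid}
The rule (\ref{wvote}) has \(\limsup_nT_n\leq1/2\) for every sequence \(\{h_i\}\) satisfying (\ref{cond}) with \(h\equiv1/2\), if and only if \(w\) is a histogram with at least two cells.
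\end{theorem}

To attain \(L^*\) for every \(h\), the voting sets must shrink. Fix \(0<\alpha<1/d\) and put \(r_n:=2^{-\lfloor\alpha\log_2n\rfloor}\). The \emph{dyadic histogram rule} takes the majority in the half-open cube of the grid \(r_n\mathbb{Z}^d\) that contains \(x\). The \emph{displaced window rule} picks a point uniformly from the ball of radius \(r_n\) about \(x\), independently of everything else, and takes the majority in the ball of radius \(r_n\) about that point. Both rules output \(0\) when the vote is drawn.

\begin{theorem}\label{thm_univ}
If \(\mu\) is not a point mass and (\ref{cond}) holds, then \(T_n\rightarrow L^*\) for the dyadic histogram rule and for the displaced window rule.
\end{theorem}
These radii satisfy the assumptions of Theorem~\ref{thm_main}. So when \(\mu\) has a density, there are data on which the window centred at the query has error tending to \(1\), while the same window with a displaced centre has error tending to \(1/2\).

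The positive results use the following lemma, in which sampling noise makes drawn votes rare. This use of anti-concentration is due to Li and Tewari \cite{li}. For a set \(Q\), let \(M_n(Q):=\sum_{i\leq n}\xi_i\ind(X_i\in Q)\). Let \(q_n(Q):=1\) if \(M_n(Q)>0\) and \(q_n(Q):=-1\) otherwise.

\begin{lemma}\label{lem_cell}
For \(1\leq a\leq b\),
\begin{equation}\label{tanaka}
\left|\sum_{n=a}^{b-1}\mathbb{E}q_n(Q)\int_Qs_{n+1}\,d\mu-\mathbb{E}|M_b(Q)|+\mathbb{E}|M_a(Q)|\right|\leq2\mu(Q)\sum_{n=a}^{b-1}\mathbb{P}(M_n(Q)=0).
\end{equation}
Moreover, there is an absolute constant \(C\) such that if \(0<\mu(Q)<1\), then
\begin{equation}\label{anti}
\mathbb{P}(M_n(Q)=0)\leq\frac{C}{\sqrt{n\min(\mu(Q),1-\mu(Q))}}.
\end{equation}
\end{lemma}

\emph{Proof of Lemma~\ref{lem_cell}}: The quantity \(|M_{n+1}|-|M_n|-q_n(M_{n+1}-M_n)\) lies in \([0,2]\) and vanishes unless \(M_n=0\) and \(X_{n+1}\in Q\). Taking expectations and summing gives (\ref{tanaka}).

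The Kolmogorov--Rogozin inequality \cite{rog} states that if independent integer valued variables have largest point probabilities \(c_1,\ldots,c_n\), then every point probability of their sum is at most \(C(\sum_i(1-c_i))^{-1/2}\). Here \(c_i\leq\max(\mu(Q),1-\mu(Q))\), and (\ref{anti}) follows.\qed

\emph{Proof of Theorem~\ref{thm_rigid}}: Suppose \(w\) is a histogram with at least two cells. For each cell, \(\mathbb{E}|M_n(Q)|\leq2n\Delta_n+\sqrt n=o(n)\). By Lemma~\ref{lem_cell}, the average \(\frac1n\sum_{i\leq n}\int_Qs_{i+1}p_i\,d\mu\) tends to zero. Its absolute value is at most \(\mu(Q)\), so we can sum over the cells and obtain \(T_n\rightarrow1/2\) from (\ref{err}).

For the converse, suppose that \(\limsup_nT_n\leq1/2\) for all the sequences in the statement. We show in three steps that \(G\) vanishes on loops, that this produces invariant sets, and that these sets generate the partition.

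\emph{\underline{Step 1}}: Define loops, \(G\) and \(Z\) as in Section~\ref{sec_neg}, with \((\mathbb{R}^d,\mu)\) in place of \((\mathbb{T},dz)\) and \(W\phi(x):=\int w(x,y)\phi(y)\mu(dy)\). Take \(V_n(x):=\frac1n\sum_{i\leq n}\xi_iw(x,X_i)\), \(A_n:=W\), \(k_n:=n\) and \(\theta_n(x):=x\). Then (\ref{lin}) holds with \(C_n(x)^2=\int w(x,y)^2\mu(dy)\). Since \(H=\mathbb{R}^d\), the relations (\ref{equi}) and (\ref{local}) hold with no error. So (\ref{block}) is valid along all blocks.

If \(Z(\Gamma)=0\), then labels that follow \(\Gamma\) in every block, constructed as in Step 4 of the proof of Theorem~\ref{thm_main}, give \(T_n\rightarrow(1+G(\Gamma))/2\). Hence \(G(\Gamma)\leq0\). Applying this also to the reversed loop, we conclude that \(Z(\Gamma)=0\) implies \(G(\Gamma)=0\).

\emph{\underline{Step 2}}: Let \(b\) and \(v\) be bounded functions with \(Wb\neq0\) a.e. For \(0<\epsilon<1\) and a constant \(c>\sup|b|+\sup|v|\), consider the polygonal loop
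\[0\;\rightarrow\;b\;\rightarrow\;b+\epsilon v\;\rightarrow\;b+\epsilon v+c\;\rightarrow\;b+c\;\rightarrow\;b\;\rightarrow\;0,\]
traversed with velocities bounded by one. Recall that \(W1=1\). For a.e.\ \(x\), the function \(t\mapsto W\Gamma_t(x)\) is affine and not identically zero on each side. So \(Z=0\), and therefore \(\iint v_t\sgn(W\Gamma_t)\,d\mu\,dt=0\).

We compute this integral side by side. The first and last sides cancel. A side from \(u\) to \(u+c\) contributes \(c-\Phi(u)\), where \(\Phi(u):=\int(|Wu|-Wu)\,d\mu\). On the fourth side \(W\Gamma_t>0\), so that side contributes \(-\epsilon\int v\,d\mu\). Thus
\[\int_0^\epsilon\!\int v\,\big(\sgn(Wb+tWv)-1\big)\,d\mu\,dt=\Phi(b+\epsilon v)-\Phi(b).\]
Dividing by \(\epsilon\) and letting \(\epsilon\rightarrow0\), we get
\begin{equation}\label{inv}
\int_Dv\,d\mu=\int_DWv\,d\mu,\qquad\text{where }D:=\{Wb<0\}.
\end{equation}
The choice \(b\equiv-1\) gives
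\begin{equation}\label{stat}
\int v\,d\mu=\int Wv\,d\mu\quad\text{for all bounded }v.
\end{equation}
Putting \(v=\ind_D\) in (\ref{inv}) and (\ref{stat}), and using \(0\leq W\ind_D\leq1\), we find that \(W\ind_D=\ind_D\) a.e.

\emph{\underline{Step 3}}: Let \(\nu_x\) be the probability measure \(w(x,y)\mu(dy)\). For each box \(E\) with rational corners, choose a countable dense set of real numbers \(a\) such that \(\mu\{x:\nu_x(E)=a\}=0\). Step 2 applies to \(b=\ind_E-a\). This gives a countable family of sets \(D=\{x:\nu_x(E)<a\}\) such that, for a.e.\ \(x\), we have \(\nu_x(D)=\ind_D(x)\) for every \(D\) in the family.

Two points \(x\) and \(y\) belong to the same sets of the family exactly when \(\nu_x=\nu_y\). So for a.e.\ \(x\), the measure \(\nu_x\) is carried by the class \(Q(x):=\{y:\nu_y=\nu_x\}\). As \(\nu_x\) is absolutely continuous with respect to \(\mu\), this class has positive \(\mu\)-measure. Hence countably many classes \(Q\) of positive measure cover almost all of \(\mathbb{R}^d\), and each carries the measure \(\nu_Q\) shared by its points. By (\ref{stat}), \(\mu=\sum_Q\mu(Q)\nu_Q\), and so \(\nu_Q=\mu(\cdot\mid Q)\). After the remaining null set is added to one of the cells, we see that \(w\) is a histogram.

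If there were only one cell, the rule would follow the majority of all past labels. The labels \(1,0,1,0,\ldots\) would then give \(T_n=1\). So there are at least two cells.\qed

\emph{Proof of Theorem~\ref{thm_univ}}: We treat both rules together. Let \(\nu_r\) be the counting measure on the grid cubes of side \(r\) for the first rule. For the second, let \(\nu_r\) be the measure on balls of radius \(r\) given by the Lebesgue measure of the centre divided by \(\pi_dr^d\). In both cases \(\int\ind_Q(x)\,\nu_r(dQ)=1\) for every \(x\), and the voting set for the query \(x\) has law \(\ind_Q(x)\,\nu_{r_n}(dQ)\). By (\ref{err}),
\begin{equation}\label{mix}
1-2\varepsilon_n=\int\left(\mathbb{E}q_n(Q)\int_Qs_{n+1}\,d\mu\right)\nu_{r_n}(dQ).
\end{equation}

Let \(r\rightarrow0\) and \(nr^d\rightarrow\infty\), and consider the probability measure \(P_r(dQ):=\mu(Q)\nu_r(dQ)\). The sets that meet a fixed bounded set \(E\) have \(\nu_r\)-measure \(O(r^{-d})\). So for each fixed \(a\),
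\[P_r\big(n\mu(Q)\leq a\big)\leq\mu(E^c)+O\big(a/(nr^d)\big),\]
and thus \(n\mu(Q)\rightarrow\infty\) in \(P_r\)-probability. The support of \(\mu\) contains two points, so \(\mu(Q)\) is bounded away from \(1\) for small \(r\). By (\ref{anti}),
\begin{equation}\label{rare}
\int\mathbb{P}(M_n(Q)=0)\,P_r(dQ)\longrightarrow0.
\end{equation}

The variable \(M_n(Q)\) has mean \(\int_QS_n\,d\mu\). Its variance and its absolute first moment are at most \(n\mu(Q)\). Therefore
\[\mathbb{E}\left|\frac{M_n(Q)}n-\int_Qs\,d\mu\right|\leq\mu(Q)\left(2\Delta_n+\min\left(2,\frac1{\sqrt{n\mu(Q)}}\right)\right),\]
and the \(\nu_r\)-integral of the right side tends to zero. Also \(\int|\int_Qs\,d\mu|\,\nu_r(dQ)\rightarrow\int|s|\,d\mu\). This is clear when \(s\) is uniformly continuous, and it extends to all \(s\) because both sides are \(1\)-Lipschitz in \(L^1(\mu)\). Consequently,
\begin{equation}\label{pot}
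\frac1n\int\mathbb{E}|M_n(Q)|\,\nu_r(dQ)\longrightarrow1-2L^*.
\end{equation}

Finally, \(r_n=2^{-l}\) for \(a_l\leq n<a_{l+1}\), where \(a_l:=\lceil2^{l/\alpha}\rceil\). We integrate (\ref{tanaka}) with respect to \(\nu_{2^{-l}}\) and use (\ref{mix}), (\ref{rare}) and (\ref{pot}). Uniformly over \(a_l\leq b\leq a_{l+1}\), this gives
\[\sum_{n=a_l}^{b-1}(1-2\varepsilon_n)=(b-a_l)(1-2L^*)+o(a_l).\]
The \(a_l\) grow geometrically, so the error terms accumulated up to time \(n\) add up to \(o(n)\). Hence \(T_n\rightarrow L^*\).\qed

\section{Applications and Future Directions}\label{sec_conc}

\subsection*{Classification Application}
In the cognitive radio model of \cite{gan}, \(h_i\) is the indicator of the region from which the \(i\)th unlicensed user would disturb the licensed user, and a newcomer decides whether to transmit by polling earlier users nearby. The tie set consists of the locations that are protected half of the time. It has positive area if, for instance, a licensed user with a fixed range is active in half of the time slots.

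Theorem~\ref{thm_main} shows that on this set, convergence of the long run occupancy gives no guarantee at all for a poll centred at the newcomer. By Theorem~\ref{thm_univ}, the guarantee is restored if the poll is held within a zone of a common grid, or around a randomly chosen nearby point. Our examples are worst case constructions with fine spatial structure, and we do not claim that standard fading models produce them.

\subsection*{Future Directions}
Lemma~\ref{lem_loop} needs arbitrarily high frequencies, and we do not know whether its conclusion holds for all band-limited functions \(K\). The exact range of the error is also open for singular \(\mu\), and for nearest neighbours at the critical speed where \(\Delta_n\) is of order \(k_n^{-1/2}\). Lastly, one may ask for a stable form of Theorem~\ref{thm_rigid}: if the worst case error of a weighted vote is close to \(1/2\), must its weights be close to a histogram?

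\end{document}
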